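# Cube-Root Regret in Stackelberg Games with Smoothed Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balcan et al. (2025) show that a leader who observes side information and receives bandit feedback can achieve $\tilde O(T^{1/2})$ regret against a sequence of followers. This rate is optimal in the worst case, but the usual hard instance has no side information at all. We ask what the rate is when side information actually moves the payoffs. If it adds a small random shock to every payoff, we show that the minimax regret drops to $\tilde\Theta(T^{1/3})$. This holds for stochastic followers with adversarial smoothed contexts, and for adversarial followers with i.i.d. contexts from an unknown distribution. The bounds are polynomial in the size of the game and the inverse noise level. Under full feedback the regret is $O(\log^2T)$. If the shock misses either the leader or the followers, the rate remains $T^{1/2}$. Our main tool is an isolation theorem for Bayesian Stackelberg games: among exponentially many candidate commitments, the best two are within $\epsilon$ of each other with probability at most $\mathrm{poly}\cdot\epsilon\log(e/\epsilon)$.

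## 1 Introduction

In a Stackelberg game, a leader announces a mixed strategy and a follower best-responds. A ranger who plans daily patrols plays many such games, against poachers whose preferences differ. The games themselves also differ, since weather and prices change what each outcome is worth. Harris et al. (2024) model these changes by a *context*, which both players see before they move.

Balcan et al. (2025) study this model under bandit feedback, where the leader sees the follower's action but never the follower's type. A reduction to linear contextual bandits gives them $\tilde O(T^{1/2})$ regret whenever either the contexts or the types are stochastic. Since $\Omega(T^{1/2})$ is unavoidable in a fixed game, side information costs nothing in the exponent.

We ask whether side information can *lower* the exponent. A hard instance offers two nearly tied commitments in every round. When payoffs fluctuate, such a tie should be difficult to maintain, even for an adversary who picks the followers.

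**Our contributions.** We determine the optimal exponent under bandit feedback when the context perturbs the payoffs.

| Payoffs perturbed by the context | Full feedback | Bandit feedback |
|---|---|---|
| Only the leader's, or only the followers' | $\tilde\Theta(T^{1/2})$ | $\tilde\Theta(T^{1/2})$ |
| All | $O(\log^2T)$ | $\tilde\Theta(T^{1/3})$ |

The upper bounds in the first row are those of the two papers above. The remaining bounds are proved here.

The central step is Theorem 3.1, which says that near-ties are rare. A union bound would give this with an exponential constant, because there are exponentially many candidate commitments. The classical isolation lemma does not apply either. The candidates move with the noise, they can lie exponentially close together, and the leader's payoff has no independent coefficient for each follower type. We obtain a polynomial constant and a nearly linear dependence on $\epsilon$, which the exponent $1/3$ requires.

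For stochastic followers, isolation shows that the algorithm of Balcan et al. already attains the new rate (Theorem 3.2). For adversarial followers we give a new algorithm (Theorem 3.3). The matching lower bound needs only two actions per player and four types (Theorem 4.1).

### 1.1 Related work

**Learning in Stackelberg games.** Balcan et al. (2015) introduced the online problem with finitely many known types. Recent work treats several followers (Personnat et al., 2025), unknown follower payoffs (Bollini et al., 2026), and security games with varying attack intensities, again at rate $T^{1/2}$ (Chen et al., 2026). Ananthakrishnan et al. (2025) use smoothed analysis to control the conditioning of a single follower's payoff matrix. To our knowledge, no rate below $T^{1/2}$ was known in our setting.

**Contextual bandits.** Perturbed contexts are known to help in stochastic linear bandits (Kannan et al., 2018). The closest result is by Raghavan et al. (2020). They prove Bayesian regret $\tilde O(A^{2/3}T^{1/3})$ for $A$ independently perturbed arms, and $\tilde\Omega(T^{1/2})$ when the perturbations coincide. Our arms are exponentially many and strongly dependent. Kato and Ito (2025) assume that near-ties are rare, and obtain fast rates for stochastic losses, including $\tilde O(T^{1/3})$, together with $\tilde O(T^{1/2})$ for adversarial losses. The guarantees of Liu et al. (2023) and van Erven et al. (2025) for adversarial losses are also of order $T^{1/2}$. We borrow log-determinant regularization over past contexts from the former, and the use of shrinking past estimates to offset bias from the latter. Our full-feedback bound is an instance of the curvature phenomenon of Huang et al. (2017).

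**Smoothed analysis.** Beier and Vöcking (2006) bound winner gaps in perturbed binary programs, and Röglin and Teng (2009) count their Pareto optima. Spielman and Teng (2004) and Kelner and Spielman (2006) count the vertices along a parametric path in one perturbed linear program. Our proof uses both viewpoints. The new difficulty is that the leader chooses among exponentially many linear programs that share the same noise.

## 2 Preliminaries

The leader has $m\ge2$ actions, the follower has $n\ge2$ actions, there are $K$ follower types, and $T\ge2$. A context $\mathbf z$ determines a game
$$G(\mathbf z)=(L,F_1,\dots,F_K)\in[-1,1]^{m\times n(K+1)},$$
which the leader can compute. The columns $L_j,F_{k,j}\in\mathbb R^m$ hold the payoffs of the leader and of type $k$ when the follower plays $j$.

In round $t$ the leader sees $\mathbf z_t$ and commits to a point $x_t$ of the simplex $\Delta_m$. A follower of type $f_t$ best-responds, with ties broken in any fixed way. The leader observes only the follower's action. Let $u(\mathbf z,x,k)$ be the leader's utility from $x$ against type $k$. We use the expected regret of Harris et al. (2024, Definitions 4.5 and 4.9), whose benchmark is a fixed policy.

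**Definition 2.1 (Regret).** With $\pi$ ranging over maps from contexts to $\Delta_m$,
$$R(T)=\sup_\pi\ \mathbb E\sum_{t=1}^T\big[u(\mathbf z_t,\pi(\mathbf z_t),f_t)-u(\mathbf z_t,x_t,f_t)\big].$$

**Definition 2.2 (Smooth game).** For $\sigma\in(0,1]$, a random game is *$\sigma$-smooth* if its law is at most $e$ times a mixture of uniform laws on axis-parallel cubes of side at least $\sigma$ in $[-1,1]^{m\times n(K+1)}$.

One example is any game with entries in $[-1+\sigma/2,1-\sigma/2]$, plus independent uniform noise on $[-\sigma/2,\sigma/2]$. Another is Gaussian noise of variance $\varsigma^2\le1$, conditioned on the payoffs staying in $[-1,1]$. Its density varies by a factor of at most $e$ on small cubes, so it is smooth with $\sigma=\varsigma^2/(4mn(K+1))$.

We consider the smoothed versions of the two settings of Balcan et al. (2025).

* **Setting I.** An adversary chooses the law of $\mathbf z_t$ given the past, subject to $G(\mathbf z_t)$ being $\sigma$-smooth. The type $f_t$ is an independent draw from an unknown $p\in\Delta_K$.
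* **Setting II.** Contexts are i.i.d. from an unknown law under which $G(\mathbf z)$ is $\sigma$-smooth. An adversary chooses $f_t$ knowing the past, but not $\mathbf z_t$ or $x_t$.

**Definition 2.3 (Vertices and gap).** A *profile* $s\in[n]^K$ assigns an action to each type. Its *cell* is
$$X_s=\{x\in\Delta_m:\langle F_{k,s_k}-F_{k,j},x\rangle\ge0\ \text{ for all }k,j\}.$$
A *vertex* is a pair $(x,s)$ with $x$ an extreme point of $X_s$. Its *utility vector* is $v=(\langle L_{s_k},x\rangle)_{k\in[K]}$. Let $U(G)$ be the multiset of these vectors. For $p\in\mathbb R^K$, $\operatorname{gap}(G,p)$ is the difference between the two largest values of $\langle p,v\rangle$ on $U(G)$, counted with multiplicity.

We have $\log|U(G)|\le\Lambda:=K\log n+m\log(m+Kn)$. We write $\operatorname{sub}_p(v)=\max_{v'\in U(G)}\langle p,v'-v\rangle$.

Following Balcan et al., we let the leader choose a vector $v_t\in U(G(\mathbf z_t))$ and then earn and observe its coordinate $v_t[f_t]$. This costs at most $2$ in total regret, for the following reasons.

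First, the utility vector of any mixed strategy lies in the convex hull of $U(G)$. Second, almost surely every nonempty cell contains a point where all best responses are unique. Indeed, $\max_x\min_{k,\,j\ne s_k}\langle F_{k,s_k}-F_{k,j},x\rangle$ increases by $c$ when $c\mathbf 1$ is added to every $F_{k,s_k}$, so it vanishes only on a null set. To implement $(x,s)$, the leader mixes $x$ with weight $1/T$ on such a point. The follower then plays $s_{f_t}$, from which the leader computes $v_t[f_t]$.

## 3 Isolation and fast rates

**Theorem 3.1 (Isolation).** *There is $M=(Kmn/\sigma)^{O(1)}$ such that, for every $\sigma$-smooth game $G$, every $p\in\mathbb R^K$ with $\sum_kp_k=1$, and every $\epsilon\in(0,1]$,*
$$\Pr[\operatorname{gap}(G,p)\le\epsilon]\le M\,\|p\|_1\,\epsilon\log(e/\epsilon).$$

The weights may be tiny, zero or negative. Negative weights arise as estimates in Section 3.2.

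The proof has three steps.

1. We fix two constraints and consider the trade-off between their slacks and the leader's utility. Only polynomially many profiles are Pareto efficient for these three quantities. Otherwise many types could be switched freely at almost no cost, which is very unlikely.
2. For each such profile, tilting the objective passes through polynomially many vertices on average.
3. This gives a short list of possible winners that is fixed before two noise parameters are drawn. Those two parameters then break the tie.

All proofs are in the appendices.

### 3.1 Adversarial contexts and stochastic follower types

Balcan et al. select $v_t$ with the OFUL algorithm of Abbasi-Yadkori et al. (2011), which controls the sum of the *squared* per-round regrets. A small nonzero regret is possible only in a round with a near-tie. This way of obtaining a fast rate is known (see Raghavan et al., 2020), and Theorem 3.1 makes it available here.

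**Theorem 3.2.** *In Setting I, OFUL on the sets $U(G(\mathbf z_t))$ has $R(T)=O\big(K^2(MT)^{1/3}\log^2(MT)\big)$.*

### 3.2 Stochastic contexts and adversarial follower types

Two obstacles arise in Setting II. Exploration that is cheap under the current estimate may be expensive against the next follower. Also, estimating the context law from $N$ samples introduces errors of order $N^{-1/2}$, which would sum to $T^{1/2}$.

We handle the first by deriving exploration and exploitation from one convex potential. We handle the second by giving recent rounds more weight. This earns negative regret against any policy that often disagrees with the leader's, and the sampling errors are large only for such policies.

Let $o=\mathbf 1/K$, let $\phi(v)=v-\langle o,v\rangle\mathbf 1$, and write $\|a\|_H^2=a^\top Ha$. Let $D=CK^2\log(KT)$ for a large absolute constant $C$.

> **Algorithm 1.** Play round 1 arbitrarily. For $N=1,2,4,\dots$, play rounds $N+1,\dots,2N$ as follows, stopping after round $T$.
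>
> Let $\hat{\mathbb E}$ denote the average over the first $N$ contexts. Set $\alpha=N^{-1/3}$ and $p_1=o$. For local times $t=1,\dots,N$:
>
> 1. Set $\nu_t=KD/t$ and $\beta_t=128\nu_t/\alpha$. Let $H_t\succ0$ minimize $\psi_t(p_t,\cdot)$, where
> $$\psi_t(p,H)=\alpha\,\hat{\mathbb E}\log\sum_{v\in U}\exp\frac{\langle p,v\rangle+\beta_t\|\phi(v)\|_H^2}{\alpha}+\beta_t\big(\operatorname{tr}(\nu_tH)-\log\det(\nu_tH)-K\big).$$
> 2. Draw $v_t$ from the current set $U$ with probability $\pi_t(v)\propto\exp\big((\langle p_t,v\rangle+\beta_t\|\phi(v)\|_{H_t}^2)/\alpha\big)$.
> 3. Observe $v_t[f_t]$ and set $\hat\theta_t=o+H_t\phi(v_t)\,\big(v_t[f_t]-\langle o,v_t\rangle\big)$.
> 4. Set $p_{t+1}=p_t+\frac2{t+1}(\hat\theta_t-p_t)$.

**Theorem 3.3.** *In Setting II, Algorithm 1 has $R(T)\le M\cdot\mathrm{poly}(K,m,n)\cdot T^{1/3}\log^3T$.*

Neither algorithm needs to know $\sigma$ or the context law. Like those of Balcan et al., both enumerate the vertices.

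### 3.3 Extension to full feedback

In the worst case, revealing $f_t$ after each round does not change the exponent of $T$. With smoothed side information it does.

**Theorem 3.4.** *Suppose that $f_t$ is revealed after round $t$. In both settings, playing a best vertex for the empirical distribution of past types gives $R(T)=O(KM\log^2T)$.*

## 4 Lower bounds

The instances in this section have i.i.d. contexts and i.i.d. types. The noise is independent across entries and uniform on $[-\sigma/2,\sigma/2]$, with $\sigma\le1/50$.

**Theorem 4.1.** *There is a game with $m=n=2$ and $K=4$ with the following property. If all payoffs are perturbed and $T\ge\sigma^{-2}$, then every algorithm with bandit feedback has $R(T)=\Omega((T/\sigma)^{1/3})$ for some type distribution.*

In this game, only mixed commitments are informative. Under one type distribution they are never better than the best pure commitment, whatever the noise. So the noise provides no free exploration.

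**Theorem 4.2.** *Suppose that only the leader's payoffs, or only the followers' payoffs, are perturbed. For every $T$ there is a game with $m=n=2$ and $K=4$ in which every algorithm has $R(T)=\Omega(T^{1/2})$ for some type distribution, even with full feedback.*

## 5 Conclusion

Side information that perturbs all payoffs lowers the bandit regret exponent from $1/2$ to $1/3$, for stochastic and adversarial followers alike.

Our bounds are tight only in $T$. The polynomial $M$ produced by the proof has degree in the hundreds, and the right dependence on the game size and on $\sigma$ is open. Definition 2.2 also requires noise in every payoff. Theorem 4.2 shows that neither side can be left out, but it leaves open which lower-dimensional families of contexts suffice.

## A Appendix for Section 3: Isolation and fast rates

### A.1 Proof of Theorem 3.1

Here "poly" means $(Kmn/\sigma)^{O(1)}$. By Definition 2.2, we may assume that $G$ is uniform on a cube $\mathcal C$ of side at least $\sigma$. All events below are semialgebraic, hence measurable.

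**Perturbing the simplex.** We first move some of the noise into the facets of $\Delta_m$, so that all constraints can be treated alike.

Fix $L$. A *program* is a tuple $\omega=(w,P,F)$, where $w\in\mathbb R^m$, $P$ is an $m\times m$ matrix with rows $P_l$, and $F=(F_1,\dots,F_K)$. Its cells and objective are
$$X_s=\{x:\langle\mathbf 1,x\rangle=1,\ Px\ge0,\ \langle F_{k,s_k}-F_{k,j},x\rangle\ge0\ \ \forall k,j\},\qquad J(x,s)=\Big\langle w+\sum_kp_kL_{s_k},\,x\Big\rangle.$$
Vertices and the gap are defined as before, using $J$. A pair $(x,s)$ is *feasible* if $x\in X_s$.

Let $\delta=\sigma/(C_0Kmn)^3$ for a large constant $C_0$, and let $(w,P)$ be entrywise within $\delta$ of $(0,I)$. Let $\Gamma$ be $P^{-1}$ with each column rescaled to sum to one. Since $\sum_kp_k=1$, the substitution $x=\Gamma x'$ shows that the program has the same gap as the game $\Gamma^\top(L+w\mathbf 1^\top,F)$.

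The affine map from $(L,F)$ to this game has Jacobian $(1+O(m^2\delta))^{n(K+1)}\le2$. The preimage of $\mathcal C$ lies in the cube $\mathcal C^+$ obtained by enlarging $\mathcal C$ by $O(m\delta)$, and $\operatorname{vol}\mathcal C^+\le2\operatorname{vol}\mathcal C$. So the probability in the theorem is at most four times the corresponding probability for the program, with $(L,F)$ uniform on $\mathcal C^+$.

Now average over $(w,P)$ and condition on $L$. It remains to bound $\Pr[\operatorname{gap}\le\epsilon]$ for $\omega$ uniform on a box $\mathcal B_0$ whose sides are all at least $\delta$.

**Averaging.** Let $d$ be the dimension of $\omega$ and put $h=\delta/(1000d)$. Let $\mathcal B_{q+1}$ be the $\ell_\infty$-neighborhood of $\mathcal B_q$ of radius $500h$, so that $\operatorname{vol}\mathcal B_{q+1}\le e\operatorname{vol}\mathcal B_q$. Write $\mathbb E_q$ and $\Pr_q$ for the uniform law on $\mathcal B_q$.

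On $\mathcal B_4$ we have $|w|\le1$, $|F|\le2$ and $|P-I|\le1/(4m)$ entrywise. The negative coordinates of a feasible $x$ therefore have total size at most $\|x\|_1/4$, which gives $\|x\|_1\le2$. Hence $|J|\le6\|p\|_1$, and the constraints of a cell have slacks in $[0,8]$ on that cell.

We will use families of volume-preserving bijections $\omega\mapsto\omega^\theta$, with $\theta$ uniform on some cube $[0,h]^r$. Each is a shear followed by a translation, and moves every coordinate by at most $500h$ in the region we consider. A change of variables gives, for every function $\Xi\ge0$,
$$\mathbb E_q\,\Xi(\omega)\le e\,\mathbb E_{q+1}\mathbb E_\theta\,\Xi(\omega^\theta).\tag{1}$$

**Constraints.** A *constraint* $i$ is either a facet $l$, with normal $a_i=P_l$, or a triple $(k,j,j')$ with $j\ne j'$ and normal $a_i=F_{k,j}-F_{k,j'}$. Its slack is $\ell_i(x)=\langle a_i,x\rangle$. Every profile *uses* all facets, and $s$ uses $(k,j,j')$ if $s_k=j$.

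To *add $\xi$ to $a_i$* means to add $\xi$ to $P_l$, or to subtract $\xi$ from $F_{k,j'}$. For a profile that uses $i$, this changes no other constraint.

For a set $I$ of constraints, let $S_I(\omega)$ be the set of feasible pairs whose profile uses all of $I$. Call a pair in $S_I$ *efficient* if no pair in $S_I$ has strictly larger $J$ and strictly larger $\ell_i$ for every $i\in I$. Let $\Pi_I(\omega)$ be the set of profiles of efficient pairs. We omit braces in subscripts.

**Lemma A.1 (Few efficient profiles).** *If $i\ne i'$ are used by a common profile, then $\mathbb E_2|\Pi_{i,i'}|\le\mathrm{poly}\cdot\|p\|_1$.*

*Proof.* Map each pair to the point $(J,\ell_i,\ell_{i'})\in\mathbb R^3$. Fix a cube $y+[0,\rho]^3$ with $y_2,y_3\ge0$. Call it *crowded* if it contains the images of efficient pairs with more than $(Kn^2)^{48}$ distinct profiles. We will show that
$$\Pr\nolimits_2[\text{the cube is crowded}]\le\mathrm{poly}\cdot\rho^{7/2}.\tag{2}$$

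We use Natarajan's lemma (Shalev-Shwartz and Ben-David, 2014, Lemma 29.4). For any set of more than $(Kn^2)^{48}$ profiles, it gives distinct types $k_1,\dots,k_{49}$ and actions $j_l^+\ne j_l^-$ such that every $\chi\in\{\pm\}^{49}$ is *realized*: some profile in the set has $s_{k_l}=j_l^{\chi_l}$ for all $l$. There are at most $(Kn^2)^{49}$ choices of types and actions, so we fix one. These types do not occur in $i$ or $i'$, whose types have a fixed response throughout $S_{i,i'}$.

Let
$$g=\min\{J-y_1,\ \ell_i-y_2,\ \ell_{i'}-y_3\}.$$
Define $S'$ like $S_{i,i'}$, but without the requirements $\ell_i,\ell_{i'}\ge0$. Any pair in $S'$ with $g\ge0$ satisfies them anyway. A pair with $g>\rho$ would strictly dominate everything in the cube. So it suffices to bound the probability of the event

> $\mathcal W$: $g\le\rho$ on $S'$, and every $\chi$ is realized by a pair in $S'$ with $g\ge0$.

Fix $\omega$ and put $b_l=F_{k_l,j_l^+}-F_{k_l,j_l^-}$. For $\eta,\tau\in[0,h]^{49}$, define $\omega^{\eta,\tau}$ by adding $\sum_l\eta_lb_l$ to each of $w,a_i,a_{i'}$, and then adding $\tau_l\mathbf 1$ to each $F_{k_l,j_l^+}$. At $\omega^{\eta,\tau}$, the set $S'$ depends only on $\tau$. The function $g$ becomes $g_\eta=g_0+\sum_l\eta_l\langle b_l,x\rangle$, which depends only on $\eta$.

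Split the 49 indices into seven blocks of seven. For a block $B$, define the event

> $\mathcal W_B$: $g_\eta\le\rho$ on $S'$, and for every $\chi\in\{\pm\}^B$ some pair in $S'$ has $g_\eta\ge0$ and $\chi_l(\langle b_l,x\rangle+\tau_l)\ge\sqrt\rho$ for all $l\in B$.

*Each $\mathcal W_B$ is unlikely.* Fix $\tau$. Suppose that $\mathcal W_B$ holds at $\eta$ and $\eta'$, which agree outside $B$. Take the pair for $\eta$ whose signs match those of $\eta'-\eta$, and evaluate $g_{\eta'}$ on it. This gives
$$\rho\ge\sqrt\rho\,\|\eta'-\eta\|_1-\langle\eta'-\eta,\tau\rangle.$$
Adding the same inequality with $\eta$ and $\eta'$ exchanged yields $\|\eta'-\eta\|_1\le\sqrt\rho$. Hence $\Pr_\eta[\mathcal W_B]\le(\sqrt\rho/h)^7$.

*$\mathcal W$ rarely holds without some $\mathcal W_B$.* Fix $\eta$. Let $\mathcal T$ be the set of $\tau$ at which $\mathcal W$ holds, and let $\mathcal T_B$ be its projection onto block $B$. Call $\tau_B\in\mathcal T_B$ *deep* if, for every $\chi\in\{\pm\}^B$, some $\tau'\in\mathcal T$ has $\chi_l(\tau_l-\tau_l')\ge\sqrt\rho$ for all $l\in B$.

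For a fixed $\chi$, two points of $\mathcal T_B$ at which this fails cannot differ by $\lambda\chi$ with $\lambda\ge\sqrt\rho$. Lines parallel to $\chi$ enter $[0,h]^7$ through seven facets, so the failing points have volume at most $7h^6\sqrt\rho$. Sum over $\chi$ and take the product over blocks. The points of $\mathcal T$ that are deep in no block then have probability at most $(2^7\cdot7\sqrt\rho/h)^7$.

Suppose instead that $\tau\in\mathcal T$ is deep in $B$. Given $\chi\in\{\pm\}^B$, choose $\tau'$ as above, and extend $\chi$ so that $\chi_l(\tau_l-\tau'_l)\ge0$ for all 49 indices. Take a pair that realizes $\chi$ at $\tau'$ and has $g_\eta\ge0$. Passing from $\tau'$ to $\tau$ raises the payoff of $j_l^+$ where that action is played, and lowers it where $j_l^-$ is played. So the pair remains in $S'$. Since $\chi_l(\langle b_l,x\rangle+\tau'_l)\ge0$, it also satisfies $\chi_l(\langle b_l,x\rangle+\tau_l)\ge\sqrt\rho$ on $B$. Thus $\mathcal W_B$ holds at $\tau$.

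Together with (1), the two bounds give $\Pr_2[\mathcal W]=O((\sqrt\rho/h)^7)$, which proves (2).

Finally, cover the range of $(J,\ell_i,\ell_{i'})$ by $O(\|p\|_1)$ unit cubes and subdivide them dyadically. There are $O(\|p\|_1\rho^{-3})$ cubes of side $\rho$. By (2), the expected number of crowded cubes, summed over all scales, is at most $\mathrm{poly}\cdot\|p\|_1$. In particular it is almost surely finite. So every efficient pair maps into an uncrowded cube that is either a unit cube or one of the eight children of a crowded cube. Each such cube accounts for at most $(Kn^2)^{48}$ profiles. ∎

Fix a constraint $i$. For $s\in\Pi_i(\omega)$, let $n_s(\omega)$ be the number of linear pieces, on $[0,2h]$, of the convex function $u\mapsto\max_{x\in X_s}(J+u\ell_i)$.

**Lemma A.2 (Few vertices).** $\mathbb E_1\sum_{s\in\Pi_i}n_s\le\mathrm{poly}\cdot\|p\|_1$.

*Proof.* Since $w$ has a density, almost surely distinct extreme points of a cell have distinct values of $J$. So the maximizer is unique in the interior of each linear piece. At a breakpoint it moves to another extreme point, and some constraint $i'$ used by $s$ changes from slack to tight. We have $i'\ne i$, because $\ell_i$ increases along the path. Let $n_{s,i'}$ count these changes, with $n_{s,i'}=0$ if $s$ does not use $i'$. Then
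$$n_s\le1+\sum_{i'\ne i}n_{s,i'}.$$
For any facet $i'\ne i$ we have $\Pi_i\subseteq\Pi_{i,i'}$, so Lemma A.1 bounds the contribution of the term $1$.

Now fix $i'$. For $u',t'\in[0,h]$, define $\omega^{u',t'}$ by adding $u'a_{i'}$ to $w$ and then adding $-t'\mathbf 1$ to $a_{i'}$. In terms of the quantities at $\omega$, the objective becomes $J+u'\ell_{i'}$, and constraint $i'$ becomes $\ell_{i'}\ge t'$.

If $s$ uses $i'$ and lies in $\Pi_i(\omega^{u',t'})$, then $s\in\Pi_{i,i'}(\omega)$. Indeed, a pair in $S_{i,i'}(\omega)$ that strictly dominated its efficient pair would remain feasible after the move, and would still dominate.

Fix $\omega$ and $s\in\Pi_{i,i'}(\omega)$. Using the cell at $\omega$, let
$$V(u,u')=\max_{x\in X_s}\,(J+u\ell_i+u'\ell_{i'}).$$
This function is convex and piecewise linear, with partial derivatives in $[0,8]$. A local maximum of a linear program is global. So wherever $V$ is differentiable and the maximizer after the move is unique, $i'$ is slack at that maximizer exactly when $\partial_{u'}V>t'$.

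For almost every $(\omega,u',t')$, it follows that $n_{s,i'}(\omega^{u',t'})$ is at most the number of times the step function $u\mapsto\partial_{u'}V(u,u')$ crosses the level $t'$. Integrating this number over $t'$ gives at most the total variation of the step function. Integrating further over $u'$ gives the mass of the measure $|\partial_u\partial_{u'}V|$ on $(0,2h)\times(0,h)$.

The Hessian of $V$ is a positive semidefinite measure. So this mass is at most that of $\frac12(\partial_u^2V+\partial_{u'}^2V)$, which is at most $\frac12(8h+16h)=12h$. By (1),
$$\mathbb E_1\sum_{s\in\Pi_i}n_{s,i'}\le\frac{12e}{h}\,\mathbb E_2|\Pi_{i,i'}|.$$
Sum over the at most $m+Kn^2$ choices of $i'$ and apply Lemma A.1. ∎

*Proof of Theorem 3.1.* Let $(x,s)$ be a best vertex, and let $(x',s')$ be another vertex whose value is within $\epsilon$. Then, for some constraint $i$ used by $s$, one of the following holds:

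* **(a)** $\ell_i(x)>0\ge\ell_i(x')$;
* **(b)** $i=(k,j,j')$, $\ell_i(x)=0$, and $s'_k=j'$.

To see this when $s'=s$, take a constraint that is tight at $x'$ and slack at $x$. When $s'_k\ne s_k$, take $i=(k,s_k,s'_k)$.

Fix $i$. For $u,t\in[0,h]$, define $\omega^{u,t}$ by adding $ua_i$ to $w$ and then adding $-t\mathbf 1$ to $a_i$. From now on $J$, $\ell_i$ and $X_s$ refer to $\omega$. After the move, the objective is $J+u\ell_i$ and the slack of $i$ is $\ell_i-t$. As in Lemma A.2, an optimal profile at $\omega^{u,t}$ that uses $i$ lies in $\Pi_i(\omega)$.

Fix $\omega$ and $s\in\Pi_i(\omega)$. We bound the area of the set of $(u,t)$ at which (a) or (b) holds with this $s$. Let
$$\varphi(c)=\max\{J(x,s):x\in X_s,\ \ell_i(x)=c\},$$
which is concave and piecewise linear. Put $\bar\epsilon=\epsilon\log(e/\epsilon)=\int_0^1\min\{1,\epsilon/r\}\,dr$.

*Case (a).* Since $i$ is slack, $x$ maximizes $J+u\ell_i$ over all of $X_s$. Except for finitely many $u$, the value $c=\ell_i(x)>t$ is therefore one of $n_s$ slopes. Fix this slope.

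Let $Q(u,t)$ be the maximum of $J+u(\ell_i-t)$ over the pairs that are feasible at $\omega^{u,t}$ and have $\ell_i\le t$. This set of pairs does not depend on $u$, so $Q$ is nonincreasing in $u$. The near-tie forces
$$0\le\varphi(c)+u(c-t)-Q(u,t)\le\epsilon.$$
For fixed $t$, this confines $u$ to an interval of length $\epsilon/(c-t)$. Integrating over $t$ and summing over the slopes gives area at most $n_s\bar\epsilon$.

*Case (b).* Now $\ell_i(x)=t$. Except for finitely many $t$, the point $t$ is interior to a linear piece of $\varphi$, of slope $-\lambda$ say. Optimality of $x$ gives $\lambda\ge u$.

Let $Q'(u,t)$ be the maximum of $J+u\ell_i$ over the pairs that are feasible at $\omega^{u,t}$ and in which type $k$ plays $j'$. Increasing $t$ makes $j'$ more attractive, so $Q'$ is nondecreasing in $t$. The near-tie forces
$$0\le\varphi(t)+ut-Q'(u,t)\le\epsilon.$$
On a given piece, this confines $t$ to an interval of length $\epsilon/(\lambda-u)$, so the piece contributes area at most $\bar\epsilon$. The pieces with $0<\lambda<2h$ correspond to the $n_s-1$ breakpoints. The pieces with $\lambda\ge2h$ form one interval, on which the middle expression decreases at rate at least $h$. Together they contribute at most $\epsilon$. The total area is again at most $n_s\bar\epsilon$.

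By (1) and Lemma A.2,
$$\Pr\nolimits_0[\operatorname{gap}\le\epsilon]\le\frac{2e\,\bar\epsilon}{h^2}\sum_i\mathbb E_1\sum_{s\in\Pi_i}n_s\le\mathrm{poly}\cdot\|p\|_1\,\bar\epsilon.\qquad∎$$

### A.2 Proof of Theorem 3.2

Let $r_t=\operatorname{sub}_p(v_t)$. Run OFUL with regularization $K$ and confidence parameter $1/T$, and let $V_t=KI+\sum_{\tau<t}v_\tau v_\tau^\top$. By Theorem 2 and Lemma 11 of Abbasi-Yadkori et al. (2011), with probability at least $1-1/T$,
$$r_t\le O\big(\sqrt{K\log T}\big)\,\|v_t\|_{V_t^{-1}}\ \text{ for all }t,\qquad\sum_t\|v_t\|_{V_t^{-1}}^2\le2K\log(1+T).$$
Hence $\mathbb E\sum_tr_t^2=O(K^2\log^2T)$. For every $\epsilon>0$,
$$r_t\le r_t^2/\epsilon+\epsilon\cdot\mathbf 1\{\operatorname{gap}(G(\mathbf z_t),p)\le\epsilon\}.$$
Applying Theorem 3.1 conditionally on the past gives
$$R(T)\le2+O(K^2\log^2T)/\epsilon+MT\epsilon^2\log(e/\epsilon).$$
Take $\epsilon=(MT)^{-1/3}$. ∎

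### A.3 Proof of Theorem 3.3

Fix an epoch and a benchmark policy. Represent the benchmark by a randomized rule $\pi^*$ on $U$ with the same mean utility vector. Let $\theta_t$ be the indicator vector of $f_t$. Let $\mathbb E_t$ condition on the past and on $f_t$.

Let $y_t$ and $y^*$ be the means of $v$ under $\pi_t$ and $\pi^*$ for a fresh context. Let $\Sigma_t$ be the mean of $\phi(v)\phi(v)^\top$ under $\pi_t$. Hats denote the same quantities for the stored sample. The conditional regret of round $t$ is $\langle\theta_t,y^*-y_t\rangle$. We will use $\|\phi(v)\|_\infty\le2$ and $\|\phi(v)\|_2^2\le K$.

**Step 1: the potential.** The function $\psi_t$ is jointly convex, and it is strictly convex and coercive in $H$. Its first-order condition is
$$H_t^{-1}=\hat\Sigma_t+\nu_tI.$$
Since $\hat\Sigma_t\mathbf 1=0$, the matrix $H_t$ preserves $\mathbf 1^\perp$. So the coordinates of $\hat\theta_t$ and of $p_t$ sum to one.

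Let $\Psi_t(p)=\min_H\psi_t(p,H)$, a convex function. In the variable $X=\nu_tH$, the first term of $\psi_t$ does not depend on $t$. The second term is nonnegative and decreases with $t$. Hence $\Psi_{t+1}\le\Psi_t$. Define
$$W_t=\Psi_t(p_t)-\langle p_t,\hat y^*\rangle,\qquad\Omega_t=\Psi_t(p_t)-\langle p_t,\hat y_t\rangle,$$
$$Z_p=\log\sum_{v\in U}e^{-\operatorname{sub}_p(v)/(2\alpha)}\in[0,\Lambda],\qquad\varepsilon_t=\alpha\hat{\mathbb E}Z_{p_t}+\beta_tK\log(eT).$$
Because $\Psi_t(p_t)\ge\hat{\mathbb E}\max_v\big(\langle p_t,v\rangle+\beta_t\|\phi(v)\|_{H_t}^2\big)$, we have
$$\hat{\mathbb E}\,\mathbb E_{\pi_t}\operatorname{sub}_{p_t}\le\Omega_t,\qquad\hat{\mathbb E}\,\mathbb E_{\pi^*}\operatorname{sub}_{p_t}\le W_t,\qquad\beta_t\hat{\mathbb E}\,\mathbb E_{\pi^*}\|\phi\|_{H_t}^2\le W_t.\tag{3}$$
In particular $W_t\ge0$.

Write $\operatorname{Ent}$ for Shannon entropy. The first-order condition gives
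$$\Omega_t=\alpha\hat{\mathbb E}\operatorname{Ent}(\pi_t)+\beta_t\log\det(I+\hat\Sigma_t/\nu_t).$$
The log-determinant is at most $K\log(eT)$. Gibbs' inequality gives $\operatorname{Ent}(\pi_t)\le\mathbb E_{\pi_t}\operatorname{sub}_{p_t}/(2\alpha)+Z_{p_t}$. By (3), $\Omega_t\le\Omega_t/2+\varepsilon_t$, so $\Omega_t\le2\varepsilon_t$.

Let $q_t$ be the probability that independent draws $v\sim\pi_t$ and $v^*\sim\pi^*$ differ, for a uniformly random stored context. If two distinct elements both have $\operatorname{sub}_{p_t}\le2\alpha$, then $Z_{p_t}\ge\log(1+1/e)>1/4$. So
$$\mathbf 1\{v\ne v^*\}\le\frac{\operatorname{sub}_{p_t}(v)+\operatorname{sub}_{p_t}(v^*)}{2\alpha}+4Z_{p_t}.$$
Taking averages and using (3),
$$\alpha q_t\le W_t+5\varepsilon_t.\tag{4}$$

**Step 2: concentration.** We always have $\|p_t\|_2\le3N$ and $0\preceq\nu_tH_t\preceq I$. For $\|p\|_2\le3N$ and $0\preceq X\preceq I$, let $\pi(v)\propto\exp\big(\langle p,v\rangle/\alpha+128\|\phi(v)\|_X^2/\alpha^2\big)$. Every $\pi_t$ has this form. Consider the following functions of the context:
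$$\tfrac14\,\mathbb E_\pi\langle a,\phi\rangle\langle a',\phi\rangle\quad(\|a\|_1,\|a'\|_1\le1),\qquad\tfrac12\big(\mathbb E_{\pi^*}v[k]-\mathbb E_\pi v[k]\big)\quad(k\in[K]),\qquad Z_p/\Lambda.$$
They take values in $[-1,1]$. They have $O(K^2)$ real parameters, in which they are Lipschitz with constant $\mathrm{poly}(K,T)$.

For each function $g$ in a $1/N$-net of this class, apply Bernstein's inequality to $g$ and to $g^2$. If $C$ is large enough, then with probability at least $1-1/T$, every $g$ in the class satisfies
$$|\mathbb Eg-\hat{\mathbb E}g|\le\tfrac18\Big(\sqrt{D\,\hat{\mathbb E}g^2/N}+D/N\Big).\tag{5}$$
The failure event adds at most $2N/T$ to the regret. We condition on the first $N$ rounds and assume (5).

Since $\nu_t\ge KD/N$, we have $\sqrt{D/N}\,\|a\|_1\le\|a\|_{H_t^{-1}}$. By homogeneity, (5) for the first family therefore gives, for all $a,a'$,
$$|a^\top(\Sigma_t-\hat\Sigma_t)a'|\le\sqrt{D/N}\,\|a'\|_1\|a\|_{H_t^{-1}}.\tag{6}$$
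Taking $a'=a$ shows that $\Sigma_t\preceq2H_t^{-1}$, so $\mathbb E_t\|\phi(v_t)\|_{H_t}^2\le2K$.

The bias of the estimator is
$$b_t:=\mathbb E_t\hat\theta_t-\theta_t=H_t\big((\Sigma_t-\hat\Sigma_t)\theta_t-\nu_t(\theta_t-o)\big)\in\mathbf 1^\perp.$$
By (6), $\|b_t\|_{H_t^{-1}}\le2\sqrt{\nu_t}$, and hence $\|b_t\|_2\le2$.

Next, $p_{t+1}=\sum_{\tau\le t}\frac{2\tau}{t(t+1)}\hat\theta_\tau$. The conditional mean of $\hat\theta_\tau$ has norm at most $3$, and its conditional variance is at most $8K/\nu_\tau=8\tau/D$. The martingale part of $p_{t+1}$ thus has second moment at most $32/D\le1$. Therefore
$$\mathbb E\|p_t\|_2^2\le16.\tag{7}$$

**Step 3: sampling errors.** The difference $\hat y^*-\hat y_t$ is the mean of $v^*-v$, which vanishes unless the two draws differ. By Cauchy–Schwarz, (3) and (4),
$$|\langle b_t,\hat y^*-\hat y_t\rangle|\le2\sqrt{\nu_t}\,\sqrt{2q_t(W_t/\beta_t+K)}=\tfrac14\sqrt{\alpha q_t\,(W_t+\beta_tK)}\le\tfrac14(W_t+5\varepsilon_t).$$
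The second family in (5) has $\hat{\mathbb E}g^2\le q_t$. Hence
$$|\langle\theta_t,(y^*-y_t)-(\hat y^*-\hat y_t)\rangle|\le\tfrac14\big(\sqrt{Dq_t/N}+D/N\big)\le\tfrac14\alpha q_t+\beta_t.$$
Combining these bounds with (4),
$$\langle\theta_t,y^*-y_t\rangle\le\mathbb E_t\langle\hat\theta_t,\hat y^*-\hat y_t\rangle+\tfrac12W_t+4\varepsilon_t.\tag{8}$$

**Step 4: stability.** Let $\rho_t=2/(t+1)$ and
$$S_t(d)=\Psi_t(p_t+d)-\Psi_t(p_t)-\langle d,\hat y_t\rangle.$$
The step $p_{t+1}-p_t$ is the average of $d_1=2\rho_t(o-p_t)$ and $d_2=2\rho_t(\hat\theta_t-o)$. Since $S_t$ is convex, we bound it at these two points.

For $d_1$, keep $H=H_t$. Hoeffding's lemma gives $S_t(d_1)\le\|d_1\|_1^2/(2\alpha)$. By (7), $\mathbb ES_t(d_1)\le32K\rho_t^2/\alpha$.

For $d_2$, let $\kappa=\|d_2\|_{H_t^{-1}}^2\le16\rho_t^2\|\phi(v_t)\|_{H_t}^2$. Use $H=(1-\eta)H_t$ with $\eta=\kappa/(\alpha\beta_t)$. This is valid because $\eta\le\rho_t^2K/(8\nu_t^2)\le1/2$. The second term of $\psi_t$ increases by at most $2\beta_tK\eta=2K\kappa/\alpha$.

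In the first term, put $\xi=\langle d_2,v\rangle/\alpha=\langle d_2,\phi(v)\rangle/\alpha$. The exponent of $v$ changes by
$$\xi-\kappa\|\phi(v)\|_{H_t}^2/\alpha^2\le\xi-\xi^2.$$
Since $e^{\xi-\xi^2}\le1+\xi+\xi^2$ for all real $\xi$, the first term increases by at most $\langle d_2,\hat y_t\rangle+\kappa/\alpha$. So $S_t(d_2)\le3K\kappa/\alpha$, whose expectation is at most $96K^2\rho_t^2/\alpha$. Altogether,
$$\mathbb ES_t(p_{t+1}-p_t)\le64K^2\rho_t^2/\alpha.\tag{9}$$

**Step 5: summation.** Since $\Psi_{t+1}\le\Psi_t$,
$$W_{t+1}\le W_t+\rho_t\langle\hat\theta_t-p_t,\hat y_t-\hat y^*\rangle+S_t(p_{t+1}-p_t).$$
Also $\langle p_t,\hat y_t-\hat y^*\rangle=W_t-\Omega_t$. Substituting into (8) and using (9),
$$\mathbb E\langle\theta_t,y^*-y_t\rangle\le\mathbb E\Big[\tfrac t2W_t-\tfrac{t+1}2W_{t+1}+6\varepsilon_t\Big]+64K^2\rho_t/\alpha.$$
The first two terms telescope to at most $W_1/2\le1+\varepsilon_1$.

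It remains to bound $\varepsilon_t$. Let $\epsilon=2\alpha(\Lambda+\log(1/\alpha))$. If $\operatorname{gap}(G,p)>\epsilon$, then $Z_p\le\alpha$. So for every $p$ whose coordinates sum to one, Theorem 3.1 gives
$$\mathbb EZ_p\le\alpha+\Lambda M\|p\|_1\,\epsilon\log(e/\alpha).$$
This bound is trivial if $\epsilon>1$. By (5), $\hat{\mathbb E}Z_p\le2\mathbb EZ_p+\Lambda D/N$. By (7), $\mathbb E\|p_t\|_1\le4\sqrt K$. The regret of the epoch is therefore
$$O\Big(N\alpha^2M\sqrt K\,\Lambda^2\log^2T+\alpha\Lambda D+\frac{K^2D\log^2T}{\alpha}\Big).$$
Substitute $\alpha=N^{-1/3}$ and sum over epochs. ∎

### A.4 Proof of Theorem 3.4

Let $p,q\in\Delta_K$ and $\epsilon\ge\max\{2\|p-q\|_1,1/T\}$. A best vertex for $q$ has $\operatorname{sub}_p\le\epsilon$, and it has $\operatorname{sub}_p=0$ unless $\operatorname{gap}(G,p)\le\epsilon$. By Theorem 3.1, its expected loss under $p$ is at most $M\epsilon^2\log(eT)$.

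Let $\bar p_t$ be the empirical distribution of the first $t$ types. In Setting I, $\mathbb E\|\bar p_t-p\|_1^2\le K/t$, and summing over $t$ proves the claim.

In Setting II, let $y(q)$ be the mean utility vector of a best vertex for $q$, and let $\Phi(q)=\langle q,y(q)\rangle$. Any fixed policy earns at most $\mathbb E[T\Phi(\bar p_T)]$. For $t\ge2$,
$$t\Phi(\bar p_t)-(t-1)\Phi(\bar p_{t-1})-y(\bar p_{t-1})[f_t]=t\,\langle\bar p_t,\,y(\bar p_t)-y(\bar p_{t-1})\rangle.$$
Taking $\epsilon=4/t$ bounds the right side by $16M\log(eT)/t$. Sum over $t$. ∎

## B Appendix for Section 4: Lower bounds

Identify the leader's strategy with $x\in[0,1]$, and call the follower's actions $+$ and $-$. Before the noise is added, the leader earns $1/2$ if the follower plays $+$ and $-1/2$ otherwise. Every type earns $0$ from $-$. From $+$, the four types earn
$$0.2-x,\qquad x-0.8,\qquad x-0.4,\qquad0.6-x.$$
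The context is the perturbed game. Each entry moves by at most $0.01$, so each type's threshold moves by at most $0.02$.

### B.1 Proof of Theorem 4.1

Let $\epsilon=\frac18(\sigma/T)^{1/3}\le\sigma/8$. Let $p^0$ be uniform and $p^1=p^0+\epsilon(-1,-1,1,1)$. Let $R_0$ and $R_1$ be the regrets under these distributions.

If the follower plays $+$ with probability $y$, the leader earns $\mu(x)+(y-\frac12)\gamma(x)$. Here $\mu$ is the average of the leader's payoffs against $+$ and $-$, and $\gamma\ge0.98$ is their difference. The function $\mu$ is affine. Its slope $\zeta$ is half of a signed sum of four noise terms. The density of $\zeta$ is at most $4/(3\sigma)$, and it is at least $1/(3\sigma)$ on $[-\sigma/2,\sigma/2]$. So
$$\Pr[|\zeta|\le\epsilon]\le3\epsilon/\sigma,\qquad\Pr[\epsilon/2\le|\zeta|\le\epsilon]\ge\epsilon/(3\sigma).$$

Call $x$ *outer* if type 1 or type 2 plays $+$, and *inner* otherwise.

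* At an outer strategy, the set of types playing $+$ is $\{1,4\}$ or $\{2,3\}$. So $y=1/2$ under both distributions, and the feedback is uninformative. Under $p^1$, if $|\zeta|\le\epsilon$, it loses at least $1.96\epsilon-|\zeta|/2\ge\epsilon$ against $x=1/2$.
* An inner strategy lies in $[0.18,0.82]$, and the set playing $+$ is $\{3\}$, $\{4\}$ or $\{3,4\}$. Under $p^0$ we have $y\in\{1/4,1/2\}$, so it loses at least $|\zeta|/6$ against the better of $x=0$ and $x=1$. Under $p^1$, $y$ is larger by $\epsilon$ or $2\epsilon$. The KL divergence between the two feedback laws is at most $17\epsilon^2$.

Let $I$ be the expected number of inner rounds under $p^0$. Then $R_0\ge\frac\epsilon6(I-3T\epsilon/\sigma)$. If $I>4T\epsilon/\sigma$, this gives $R_0\ge T\epsilon^2/(6\sigma)$.

Otherwise the KL divergence between the two laws of the history is at most $68T\epsilon^3/\sigma<1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. The current game is independent of the history. So in every round, and for every current game, the probability of an inner play under $p^0$ plus that of an outer play under $p^1$ is at least $1/2$. Counting only games with $\epsilon/2\le|\zeta|\le\epsilon$,
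$$R_0+R_1\ge T\cdot\frac{\epsilon}{3\sigma}\cdot\frac12\cdot\frac\epsilon{12}.$$
In both cases, $\max\{R_0,R_1\}=\Omega(T\epsilon^2/\sigma)=\Omega((T/\sigma)^{1/3})$. ∎

### B.2 Proof of Theorem 4.2

Let $\epsilon=1/(10\sqrt T)$.

If only the followers' payoffs are perturbed, use the game above with $p^\pm=(\frac12\pm\epsilon,\frac12\mp\epsilon,0,0)$. The leader loses at least $2\epsilon$ whenever the likelier of types 1 and 2 would play $-$.

If only the leader's payoffs are perturbed, replace the followers' payoffs from $+$ by
$$\tfrac12-\epsilon-x,\qquad x-\tfrac12-\epsilon,\qquad x-\tfrac12+3\epsilon,\qquad\tfrac12+3\epsilon-x,$$
and take $p^\pm=(\frac14\pm\epsilon,\frac14\mp\epsilon,\frac14,\frac14)$. The strategy $x=\frac12\mp2\epsilon$ has $y=\frac34+\epsilon$. A strategy with $|x-\frac12|>3\epsilon$ has $y\le\frac12+\epsilon$, and loses at least $0.23$ against it. Within the window $|x-\frac12|\le3\epsilon$, the leader's payoffs vary by at most $0.12\epsilon$. So again the leader loses at least $\epsilon$ whenever the likelier of types 1 and 2 would play $-$.

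In both games, no strategy makes types 1 and 2 both play $+$. The KL divergence between $T$ samples from $p^+$ and from $p^-$ is at most $27T\epsilon^2<1/2$. By Pinsker's inequality, in each round the probabilities of such a loss under $p^+$ and $p^-$ sum to at least $1/2$. One of the two distributions therefore gives regret at least $\epsilon T/4=\Omega(\sqrt T)$. ∎
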